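\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bi}{\bm{i}}
\newcommand{\FRS}{F^{\mathrm{RS}}}
\newcommand{\hFRS}{\widehat{F}^{\mathrm{RS}}}
\newcommand{\ZRS}{Z^{\mathrm{RS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}

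\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Rank-One Equivalence for Even-Order Symmetric Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Building on work of Barbier, Ko, and Rahman on matrices, Morsi and Rahman [arXiv:2609.06971] recently showed that Bayes-optimal, even-order, symmetric tensor factorization with a centered i.i.d. signal has the same limiting free entropy at every fixed rank. Their argument treats low and high signal-to-noise ratios separately and joins the two regimes through an analyticity hypothesis. We give a short proof that covers all signal-to-noise ratios at once and needs neither that hypothesis nor their restriction on the type of the prior. It rests on one inequality: the mutual information of a vector Gaussian channel with i.i.d. inputs is at least the sum of the scalar mutual informations at the eigenvalues of its signal-to-noise matrix. We derive this from the I-MMSE relation and data processing. It bounds the rank-$M$ replica symmetric potential at every point by an average of rank-one potentials, so no analysis of maximizers is needed.
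\end{abstract}

\section{Introduction}
Recovering a low-rank signal from noisy data is a basic task in statistics and signal processing. Two standard settings for it are spiked matrix models, which go back to Johnstone \cite{johnstone}, and the spiked tensor model of Montanari and Richard \cite{tensorPCA}. This paper concerns whether several independent spikes, observed in superposition, carry the same information per spike as a single one.

In the \textit{rank-$M$, order-$p$, symmetric, spiked tensor model}, the signal $\bX_0\in\R^{N\times M}$ has prior $\pP_{X,N,M}$. For each $\bi=(i_1,\ldots,i_p)$ with $1\le i_1\le\cdots\le i_p\le N$, one observes
\begin{align}
Y_{\bi}&=\pi_{\bi}(\bX_0)+Z_{\bi}, \label{model}
\\ \pi_{\bi}(\bX)&:=\sqrt{\frac{\lambda(p-1)!}{N^{p-1}}}\sum_{j=1}^MX_{i_1j}\cdots X_{i_pj}. \nonumber
\end{align}
The $Z_{\bi}$ are standard Gaussians, independent of each other and of $\bX_0$, and $\lambda\ge0$ is the signal-to-noise ratio (SNR). We work in the Bayes-optimal setting, in which the prior and all parameters are known. The quantity of interest is the \textit{free entropy}
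\begin{equation} \label{free}
F_N(\lambda):=\frac{1}{NM}\E\ln\int e^{H_N(\bX)}\,d\pP_{X,N,M}(\bX),
\end{equation}
with \textit{Hamiltonian} $H_N(\bX):=\sum_{\bi}\big(Y_{\bi}\pi_{\bi}(\bX)-\frac12\pi_{\bi}(\bX)^2\big)$.

The limit of $F_N(\lambda)$ was found for $p=2$ and any fixed rank by Lelarge and Miolane \cite{LM}, and for $M=1$ and any order by Lesieur et al. \cite{spikedtensor}. The case of fixed $M$ and even $p$ is due to Luneau, Barbier, and Macris \cite[Thm.~1 and eq.~(7)]{LBM}. They proved that if the rows of $\bX_0$ are independent and identically distributed (i.i.d.), with a law $\pP_{X,M}$ whose first $2p$ moments are finite, then
\begin{equation} \label{LBM}
\lim_{N\to\infty}F_N(\lambda)=\sup_{\bS\in\cS_M}\FRS_{M,p}(\bS,\lambda).
\end{equation}
Here, $\cS_M$ is the cone of symmetric positive semidefinite $M\times M$ matrices, and the \textit{replica symmetric potential} is
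\begin{align}
\FRS_{M,p}(\bS,\lambda)&:=\frac1M\E\ln\ZRS_{M,p}-\frac{\lambda(p-1)}{2Mp}\sum_{\ell,\ell'=1}^MS_{\ell\ell'}^p, \label{potential}
\end{align}
where
\begin{equation*}
\ZRS_{M,p}:=\int e^{\bx^\intercal\sqrt{\lambda\bQ}\bz+\lambda\bx^\intercal\bQ\bx_0-\frac{\lambda}{2}\bx^\intercal\bQ\bx}\,d\pP_{X,M}(\bx),
\end{equation*}
the vectors $\bx_0\sim\pP_{X,M}$ and $\bz\sim\cN(0,I_M)$ are independent, and $\bQ:=\bS^{\circ(p-1)}$ is the Hadamard (entrywise) power of $\bS$.

Formula \eqref{LBM} holds for general row distributions and does not say how its right-hand side depends on $M$. For centered product priors $\pP_{X,M}=\pP_X^{\otimes M}$ satisfying some further hypotheses, Barbier, Ko, and Rahman \cite[Thm.~2.6]{BKR} showed that it is independent of $M$ when $p=2$, and Morsi and Rahman \cite[Thm.~1]{MR} extended this to all even $p$. Both proofs locate the maximizers of the potential, run one argument at low SNR and another at high SNR, and reach the remaining SNRs by analytic continuation. Our goal is to reprove the theorem of \cite{MR}, from the same starting point \eqref{LBM}, with a single pointwise inequality in place of all of these steps.

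\section{Outline and summary of results}
We begin with the linear algebra needed to handle the Hadamard power.
\begin{lemma} \label{Lemma1}
Let $M,p\in\N$ with $p$ even.
\begin{enumerate}
\item If $\bS\in\cS_M$, then $\bQ=\bS^{\circ(p-1)}$ lies in $\cS_M$ and $S_{\ell\ell'}^p=|Q_{\ell\ell'}|^{p/(p-1)}$ for all $\ell,\ell'$.
\item If $\bQ\in\cS_M$ has eigenvalues $q_1,\ldots,q_M$, then
\begin{equation*}
\sum_{k=1}^Mq_k^{p/(p-1)}\le\sum_{\ell,\ell'=1}^M|Q_{\ell\ell'}|^{p/(p-1)}.
\end{equation*}
\end{enumerate}
\end{lemma}
Point 2) is a classical comparison of Schatten and entrywise norms. It also appears as \cite[eq.~(33)]{MR}, with the same proof.
\begin{proof}
Point 1) holds because Hadamard products preserve $\cS_M$ (the Schur product theorem \cite{schur}) and $p$ is even. For point 2), put $a:=p/(2p-2)\in(0,1]$ and write $\bQ=\bO\diag(q_1,\ldots,q_M)\bO^\intercal$ with $\bO$ orthogonal. The function $u\mapsto u^a$ is concave and subadditive on $[0,\infty)$, so
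\begin{align*}
\sum_kq_k^{2a}&=\sum_\ell\sum_kO_{\ell k}^2(q_k^2)^a\le\sum_\ell\Big(\sum_kO_{\ell k}^2q_k^2\Big)^a
\\&=\sum_\ell\Big(\sum_{\ell'}Q_{\ell\ell'}^2\Big)^a\le\sum_{\ell,\ell'}|Q_{\ell\ell'}|^{2a},
\end{align*}
where both sums in large parentheses equal $(\bQ^2)_{\ell\ell}$.
\end{proof}

From now on, $\pP_{X,M}=\pP_X^{\otimes M}$, where $\pP_X$ is centered with variance $\rho<\infty$. As in \cite{BKR,MR}, we write the potential in terms of the mutual information of a vector Gaussian channel,
\begin{equation*}
J_M(\bR):=I(\bx_0;\sqrt{\bR}\bx_0+\bz),\quad\bR\in\cS_M.
\end{equation*}
Take $\bR=\lambda\bQ$ and $\by=\sqrt{\bR}\bx_0+\bz$. Relative to $\cN(0,I_M)$, the density of $\by$ given $\bx_0$ is $\exp(\bx_0^\intercal\sqrt{\bR}\by-\frac12\bx_0^\intercal\bR\bx_0)$, and its unconditional density is $\ZRS_{M,p}$. Since $\E\bx_0\bx_0^\intercal=\rho I_M$, the expected logarithm of their ratio is
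\begin{equation*}
J_M(\lambda\bQ)=\frac{\lambda\rho}{2}\Tr\bQ-\E\ln\ZRS_{M,p}.
\end{equation*}
Together with point 1) of Lemma \ref{Lemma1}, this gives
\begin{equation} \label{change}
\FRS_{M,p}(\bS,\lambda)=\hFRS_{M,p}(\bS^{\circ(p-1)},\lambda),
\end{equation}
where, for every $\bQ\in\cS_M$, we define
\begin{multline} \label{hatF}
\hFRS_{M,p}(\bQ,\lambda):=-\frac1MJ_M(\lambda\bQ)+\frac{\lambda\rho}{2M}\Tr\bQ
\\-\frac{\lambda(p-1)}{2Mp}\sum_{\ell,\ell'=1}^M|Q_{\ell\ell'}|^{p/(p-1)}.
\end{multline}
We can now state the main result.

\begin{theorem} \label{thrm1}
Let $M,p\in\N$ with $p$ even, and suppose that:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The entries of $\bX_0$ are i.i.d. with law $\pP_X$.
\item\label{H2} The law $\pP_X$ is centered and has a finite moment of order $2p$.
\end{enumerate}
Let $\rho$ be the variance of $\pP_X$. Then, for every $\lambda\ge0$, the free entropy \eqref{free} of the model \eqref{model} satisfies
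\begin{align}
\lim_{N\to\infty}F_N(\lambda)&=\sup_{s\in[0,\rho]}\FRS_{1,p}(s,\lambda) \nonumber
\\&=\sup_{q\in[0,\rho^{p-1}]}\hFRS_{1,p}(q,\lambda). \label{main}
\end{align}
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{MR}, which reaches the same conclusion under three additional assumptions. These are that $\pP_X$ has bounded support, that it has no singular continuous part, and that the functions $\lambda\mapsto\sup_{\bS\in\cS_m}\FRS_{m,p}(\bS,\lambda)$, $m\le M$, are real analytic away from at most one common point. In particular, Theorem \ref{thrm1} allows any number of phase transitions.
\end{remark}

The plan is to bound each term of \eqref{hatF} by a sum over the eigenvalues of $\bQ$. The trace is already such a sum, and Lemma \ref{Lemma1} deals with the last term. The mutual information is dealt with by the following inequality.
\begin{proposition} \label{prop1}
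Let $\bx_0\sim\pP_X^{\otimes M}$, where $\pP_X$ has finite variance. If $\bR\in\cS_M$ has eigenvalues $r_1,\ldots,r_M$, then
\begin{equation} \label{key}
J_M(\bR)\ge\sum_{k=1}^MJ_1(r_k),
\end{equation}
with equality when $\bR$ is diagonal.
\end{proposition}
In words, among all SNR matrices with a given spectrum, the diagonal ones convey the least information about an i.i.d. input. To see why, raise the SNR from zero at the same rate in every eigendirection of $\bR$, and freeze the $k$-th direction once it reaches $r_k$. At time $t$, no direction has SNR above $t$. The estimation error in any direction is therefore at least that of the channel with SNR matrix $tI_M$, which is the scalar error. The I-MMSE relation turns this comparison of errors into \eqref{key}. We give the details in Section \ref{s3} and deduce Theorem \ref{thrm1} in Section \ref{s4}.

The corresponding tool in \cite{BKR,MR} is the bound $J_M(\bR)\ge\sum_kJ_1(1/(\bR^{-1})_{kk})$ of \cite[Lem.~2.3]{BKR}. It involves diagonal entries, and matching it with the other terms of the potential takes convexity properties that are established only at low or high SNR. Inequality \eqref{key} involves eigenvalues, so this matching problem does not arise.

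Proposition \ref{prop1} has precedents in information theory. When $\bR$ is $r$ times an orthogonal projection, it is the inequality of Zamir and Feder \cite{ZF} for the i.i.d. vector $\sqrt r\bx_0+\bz$. The device of comparing estimation errors by data processing and then integrating over the SNR comes from the proofs of entropy power inequalities by Verd\'u and Guo \cite{VG} and by Guo, Shamai, and Verd\'u \cite{GSV06}. Integration along a path of channel matrices is also standard; see, e.g., \cite{BPPS}. What we add is the choice of path. Finally, \eqref{key} is a real, finite-dimensional analog of the statement that single-carrier modulation achieves at least the rate of orthogonal frequency-division multiplexing for i.i.d. inputs, which is discussed as a conjecture in \cite{CSW}. We do not know of an earlier proof of \eqref{key} for general $\bR$.

\section{Properties of the vector Gaussian channel} \label{s3}
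Denote the minimum mean-square error (MMSE) in estimating a real random variable $\xi$ from an observation $\bv$ by
\begin{equation*}
\mmse(\xi\mid\bv):=\E\big(\xi-\E[\xi\mid\bv]\big)^2.
\end{equation*}
For the scalar channel, we abbreviate $\mmse(t):=\mmse(x_0\mid\sqrt tx_0+z)$, where $x_0\sim\pP_X$ and $z\sim\cN(0,1)$ are independent.

We use the I-MMSE relation of Guo, Shamai, and Verd\'u \cite[Thm.~2]{GSV05} in integrated form. Let $\bxi\in\R^d$ satisfy $\E\|\bxi\|^2<\infty$, let $\bw$ be any random vector, and let $\bz\sim\cN(0,I_d)$ be independent of $(\bxi,\bw)$. Then, for $r\ge0$,
\begin{multline} \label{immse}
I(\bxi;\sqrt r\bxi+\bz\mid\bw)
\\=\frac12\int_0^r\sum_{k=1}^d\mmse(\xi_k\mid\bw,\sqrt t\bxi+\bz)\,dt.
\end{multline}
The cited theorem is the case of constant $\bw$. The general case follows by applying it to the conditional law of $\bxi$ given $\bw$ and averaging. In particular,
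\begin{equation} \label{scalar}
J_1(r)=\frac12\int_0^r\mmse(t)\,dt.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop1}]
If $\bR$ is diagonal, the channel consists of $M$ independent scalar channels and equality holds. In general, write $\bR=\bO\diag(r_1,\ldots,r_M)\bO^\intercal$, where $\bO$ is orthogonal with columns $\bO_1,\ldots,\bO_M$ and $0=:r_0\le r_1\le\cdots\le r_M$. Set $\bxi:=\bO^\intercal\bx_0$ and, for $t\ge0$, define $\by(t)\in\R^M$ by
\begin{equation*}
y_k(t):=\sqrt{\min\{t,r_k\}}\,\xi_k+z_k.
\end{equation*}
Let $g(t):=I(\bxi;\by(t))$, which is finite since $\E\|\bxi\|^2<\infty$. We have $g(0)=0$. We also have $g(r_M)=J_M(\bR)$, because $\bO\by(r_M)=\sqrt{\bR}\bx_0+\bO\bz$ and $\bO\bz\sim\cN(0,I_M)$.

We first compute the increments of $g$. For $t\in[r_{j-1},r_j]$, the vector $\bw:=(y_k(t))_{k<j}$ does not depend on $t$. The remaining coordinates of $\by(t)$ form the vector $\sqrt t\bxi_{\ge j}+\bz_{\ge j}$, whose noise $\bz_{\ge j}$ is independent of $(\bxi,\bw)$. The chain rule thus gives
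\begin{equation*}
g(t)=I(\bxi;\bw)+I(\bxi_{\ge j};\sqrt t\bxi_{\ge j}+\bz_{\ge j}\mid\bw),
\end{equation*}
and relation \eqref{immse} yields
\begin{equation*}
g(r_j)-g(r_{j-1})=\frac12\int_{r_{j-1}}^{r_j}\sum_{k\ge j}\mmse(\xi_k\mid\by(t))\,dt.
\end{equation*}
Summing over $j=1,\ldots,M$, we obtain
\begin{equation} \label{path}
J_M(\bR)=\frac12\sum_{k=1}^M\int_0^{r_k}\mmse(\xi_k\mid\by(t))\,dt.
\end{equation}

We next bound the integrand. Fix $t>0$, let $\bz',\bz''\sim\cN(0,I_M)$ be independent of each other and of $\bx_0$, and put $\bv:=\sqrt t\bx_0+\bz'$. With $\theta_i:=\min\{t,r_i\}/t\in[0,1]$, the vector with coordinates
\begin{equation*}
\sqrt{\theta_i}\,\bO_i^\intercal\bv+\sqrt{1-\theta_i}\,z_i'',\quad i=1,\ldots,M,
\end{equation*}
has the same joint law with $\bx_0$ as $\by(t)$ does. This vector is a function of $\bv$ and of independent noise, so
\begin{equation} \label{dpi}
\mmse(\xi_k\mid\by(t))\ge\mmse(\xi_k\mid\bv).
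\end{equation}
The pairs $(x_{0,i},v_i)$ are i.i.d. copies of the scalar channel at SNR $t$. Hence, the coordinates of $\bx_0-\E[\bx_0\mid\bv]$ are independent and centered, each with variance $\mmse(t)$. As $\bO_k$ is a unit vector,
\begin{align}
\mmse(\xi_k\mid\bv)&=\E\big(\bO_k^\intercal(\bx_0-\E[\bx_0\mid\bv])\big)^2 \nonumber
\\&=\mmse(t). \label{iso}
\end{align}
Inserting \eqref{dpi} and \eqref{iso} into \eqref{path} and comparing with \eqref{scalar} proves inequality \eqref{key}.
\end{proof}

\section{Rank-one reduction} \label{s4}
All three terms of the potential \eqref{hatF} are now controlled by the eigenvalues of $\bQ$, and it remains to add up the bounds.

\begin{proof}[Proof of Theorem \ref{thrm1}]
Let $\bQ\in\cS_M$ have eigenvalues $q_1,\ldots,q_M$. Apply Proposition \ref{prop1} with $\bR=\lambda\bQ$ to the first term of \eqref{hatF}, the identity $\Tr\bQ=\sum_kq_k$ to the second, and point 2) of Lemma \ref{Lemma1} to the third. This gives
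\begin{equation} \label{pointwise}
\hFRS_{M,p}(\bQ,\lambda)\le\frac1M\sum_{k=1}^M\hFRS_{1,p}(q_k,\lambda),
\end{equation}
with equality when $\bQ$ is diagonal.

By \eqref{change} and \eqref{pointwise}, every value of $\FRS_{M,p}(\,\cdot\,,\lambda)$ on $\cS_M$ is at most $\sup_{q\ge0}\hFRS_{1,p}(q,\lambda)$. Conversely, for each $q\ge0$, the value $\hFRS_{1,p}(q,\lambda)$ is attained at $\bS=q^{1/(p-1)}I_M$. Therefore,
\begin{equation} \label{reduction}
\sup_{\bS\in\cS_M}\FRS_{M,p}(\bS,\lambda)=\sup_{q\ge0}\hFRS_{1,p}(q,\lambda),
\end{equation}
and by formula \eqref{LBM} this is the limit of $F_N(\lambda)$.

To restrict the range of $q$, note that
\begin{equation*}
\hFRS_{1,p}(q,\lambda)=-J_1(\lambda q)+\frac\lambda2\Big(\rho q-\frac{p-1}{p}q^{p/(p-1)}\Big).
\end{equation*}
The first term is non-increasing in $q$ by \eqref{scalar}. The second has derivative $\frac\lambda2(\rho-q^{1/(p-1)})$, which is non-positive for $q\ge\rho^{p-1}$. The supremum on the right of \eqref{reduction} may thus be taken over $[0,\rho^{p-1}]$. Substituting $q=s^{p-1}$ and using \eqref{change} with $M=1$ gives the other expression in \eqref{main}.
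\end{proof}

\begin{remark}
The proof also identifies the maximizers. If $\bS$ attains the left-hand side of \eqref{reduction}, then \eqref{pointwise} forces every eigenvalue of $\bS^{\circ(p-1)}$ to attain the right-hand side. Hence, whenever $\FRS_{1,p}(\,\cdot\,,\lambda)$ has a unique maximizer $s^*$ on $[0,\infty)$, the unique maximizer of $\FRS_{M,p}(\,\cdot\,,\lambda)$ on $\cS_M$ is $s^*I_M$.
\end{remark}

\section{Conclusion}
Rank-one equivalence for even-order symmetric tensor factorization follows from the pointwise bound \eqref{pointwise}, which holds at every SNR. In terms of mutual information, equation \eqref{reduction} and \cite[Thm.~1]{LBM} show that, under \ref{H1} and \ref{H2} alone,
\begin{equation*}
\lim_{N\to\infty}\frac{I(\bX_0;\bY)}{NM}=\frac{\lambda\rho^p}{2p}-\sup_{s\in[0,\rho]}\FRS_{1,p}(s,\lambda)
\end{equation*}
for every fixed $M$. Taking $p=2$ in \eqref{reduction} also proves the rank-one reduction of \cite[Thm.~2.6]{BKR} without its analyticity and MMSE monotonicity hypotheses.

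We have not treated odd orders, for which the identity in point 1) of Lemma \ref{Lemma1} fails, nor ranks that grow with $N$. Since \eqref{reduction} is exact for every $M$, what remains in the latter problem is to show that the difference between $F_N(\lambda)$ and the right-hand side of \eqref{LBM} still vanishes when $M$ grows.

\begin{thebibliography}{99}
\bibitem{johnstone} I.~M. Johnstone, ``On the distribution of the largest eigenvalue in principal components analysis,'' \emph{Ann. Statist.}, vol.~29, no.~2, pp.~295--327, 2001.

\bibitem{tensorPCA} A.~Montanari and E.~Richard, ``A statistical model for tensor PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~27, 2014.

\bibitem{LM} M.~Lelarge and L.~Miolane, ``Fundamental limits of symmetric low-rank matrix estimation,'' \emph{Probab. Theory Related Fields}, vol.~173, pp.~859--929, 2019.

\bibitem{spikedtensor} T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala, and L.~Zdeborov\'a, ``Statistical and computational phase transitions in spiked tensor estimation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, arXiv:1701.08010.

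\bibitem{LBM} C.~Luneau, J.~Barbier, and N.~Macris, ``Mutual information for low-rank even-order symmetric tensor estimation,'' \emph{Inf. Inference}, vol.~10, no.~4, pp.~1167--1207, 2021. Numbering as in arXiv:1904.04565.

\bibitem{BKR} J.~Barbier, J.~Ko, and A.~A. Rahman, ``A multiscale cavity method for sublinear-rank symmetric matrix factorization,'' \emph{Math. Stat. Learn.}, vol.~9, pp.~1--68, 2026. Numbering as in arXiv:2403.07189.

\bibitem{MR} R.~H. Morsi and A.~A. Rahman, ``Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization,'' arXiv:2609.06971, 2026.

\bibitem{schur} I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{J. Reine Angew. Math.}, vol.~140, pp.~1--28, 1911.

\bibitem{ZF} R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~5, pp.~1723--1728, 1993.

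\bibitem{VG} S.~Verd\'u and D.~Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, pp.~2165--2166, 2006.

\bibitem{GSV06} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Proof of entropy power inequalities via MMSE,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.

\bibitem{BPPS} R.~Bustin, M.~Payar\'o, D.~P. Palomar, and S.~Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, pp.~818--844, 2013.

\bibitem{CSW} Y.~Carmon, S.~Shamai, and T.~Weissman, ``Comparison of the achievable rates in OFDM and single carrier modulation with i.i.d. inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015, arXiv:1306.5781.

\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.
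\end{thebibliography}

\end{document}
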